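# Quadratic convergence of an interior Levenberg–Marquardt method at degenerate solutions of bound-constrained equations, with one linear system per iteration plus a bounded overhead

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu proved that an affine scaling Levenberg–Marquardt method for bound-constrained equations has local order 1.5. The hypotheses are a constrained error bound, a quadratic bound on the linearization error, and a nondegeneracy condition that excludes every solution on the boundary. We give a method with strictly feasible iterates that converges locally Q-quadratically under the first two hypotheses alone. The result also covers piecewise smooth systems whose active pieces satisfy constrained error bounds and vanish in the box only at solutions. From any strictly feasible point near such a solution, the quadratic estimate holds at every iteration. In exact arithmetic, the first $k$ iterations together solve at most $k+O((q+1)^{3/2}\log((q+2)\kappa))$ linear systems. Here $q$ is the number of bounds near the solution and $\kappa$ is the constant in the hypotheses. The overhead does not depend on the accuracy, the starting point or the slacks of the limit, and the method needs neither $q$ nor $\kappa$. If the squared residual is continuously differentiable, then all accumulation points are stationary, for any strictly feasible start.

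*MSC:* 65H10; 65K05; 90C33; 90C51

*Keywords:* Levenberg–Marquardt method; Affine scaling; Error bounds; Degenerate solutions; Quadratic convergence; Complexity

## 1. Introduction

We study the system

$$H(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\}. \tag{1.1}$$

The map $H$ takes values in $\mathbb R^m$ and is locally Lipschitz on an open set containing $\Omega$. The bounds satisfy $l_i<u_i$ and may be infinite. The solution set is denoted by $X^*$, and its points need not be isolated.

For smooth $H$, Kanzow, Yamashita and Fukushima [13] obtained quadratic convergence under a local error bound on $\Omega$ by solving a quadratic program at each iteration. The LP-Newton and constrained Levenberg–Marquardt methods extend this to piecewise smooth systems [5,6,8], again with a linear or quadratic program per iteration. If these programs are solved to the required accuracy by path following, the standard estimate for reaching a residual $\varepsilon$ is a total number of linear systems proportional to $\log(1/\varepsilon)$.

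Methods that solve only linear systems have weaker guarantees. The projected method of [13] is quadratically convergent under a stronger error bound, which forces the constrained and unconstrained solution sets to agree locally [2]. Under weaker conditions its established rate is R-linear [1,2]. The fast convergence of the interior method in [12] requires a regular solution. The method of Charisopoulos and Davis [3] treats a different, broad class of nonsmooth problems. It uses up to $n$ evaluations per superlinear step, and its proved rate constant is exponential in $n$.

Our starting point is the affine scaling method of Zhu [19], which was designed to avoid the quadratic programs of [13]. Its main result [19, Theorem 4.8] gives Q-order 1.5 near a solution $x^*$, under conditions (4.4) below and nondegeneracy. Nondegeneracy requires $l_i<x_i^*<u_i$ whenever the $i$th partial derivative of $h=\frac12\|H\|^2$ vanishes at $x^*$. All these derivatives vanish at a solution, so the theorem concerns interior solutions only. For that method the restriction cannot be dropped (Remark 1).

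We construct a different interior method and prove the following in Theorem 4.4. The only hypothesis is Assumption (B) of Section 4. It follows from (4.4), without nondegeneracy, and also holds for a class of nondifferentiable systems.

* From every strictly feasible point near $x^*$, the iterates converge Q-quadratically. One constant serves for all iterations and all these starting points.
* A residual $\varepsilon$ is reached with
$$\log_2\log_2(1/\varepsilon)+O\big((q+1)^{3/2}\log((q+2)\kappa)\big)$$
linear systems in total. Here $\kappa$ is the constant in (B), and $q$ counts the bounds near $x^*$.

No bound has to be identified correctly in advance. The limit may lie on a different face from $x^*$ and may have arbitrarily small positive slacks. Order two is the best possible per evaluation under (B) (Proposition 4.6).

The method first tries a Levenberg–Marquardt step on a guessed face. If this does not suffice, it takes a short sequence of affine scaling steps. We show that each successful sequence makes one more slack large relative to the residual. That slack stays large even after the linearization changes, as long as an adaptive parameter is unchanged.

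Several ingredients are borrowed. Guessing a face from the residual goes back to work such as [7], and conjugate gradients on faces are used in [14]. Our stopping test for conjugate gradients is of the kind used in LSQR [16], and the affine scaling steps are short-step path following [15]. Measuring progress by variables that remain positive comes from linear programming [4,17,18]. The closest argument of this kind is that of Fujishige, Kitahara and Végh [9] for nonnegative linear least squares. The bounds in those works depend on the circuit imbalance of a fixed matrix, or on related measures, which an error bound does not control. For example, $H(x)=x_2-x_1^2$ with $x_2\ge0$ satisfies (4.4) at the origin, while the imbalance $1/(2|x_1|)$ of its Jacobian is unbounded nearby.

Section 2 states the algorithm. Section 3 proves the estimates that need no error bound, together with global convergence. Section 4 contains the local theory.

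*Notations.* The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\mathscr B_\delta(x)$ is a closed ball, and $P_\Omega$ is the projection onto $\Omega$. The coordinate vectors are $e_i$, and $e$ is the vector of ones. An index set used as a subscript selects components of a vector or columns of a matrix. A *bound* $b$ is one of the finite constraints defining $\Omega$. Its *slack* $s_b(y)$ is $y_i-l_i$ or $u_i-y_i$. Arithmetic is exact throughout.

## 2. Algorithm

At each $x\in\operatorname{int}\Omega$ we are given a matrix $V(x)\in\mathbb R^{m\times n}$, for instance an element of the Clarke Jacobian $\partial H(x)$. Write
$$H_x(y)=H(x)+V(x)(y-x).$$
Fix $x\in\operatorname{int}\Omega$ with $r=\|H(x)\|>0$, and let $V=V(x)$. The Levenberg–Marquardt model is $\psi^2$, where

$$\psi(y)=\|R(y)\|,\qquad R(y)=\begin{pmatrix}H_x(y)\\ r(y-x)\end{pmatrix},\qquad M=\begin{pmatrix}V\\ rI\end{pmatrix}. \tag{2.1}$$

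The function $\psi$ is convex and positive, $\psi(x)=r$, and $R(y)-R(y')=M(y-y')$.

The algorithm carries a parameter $K$, which it adjusts itself. For $y\in\Omega$ and $\rho\ge0$, define the set of *near bounds*
$$\mathcal N(y,\rho)=\{b\mid s_b(y)<K^5\rho\}.$$
We call $K$ *admissible at $x$* if

$$K^{21}r<1 \tag{2.2}$$

and

$$K\ge 8\,\big(1+|\mathcal N(x,r)|\big)\big(1+\max_i\|Ve_i\|\big). \tag{2.3}$$

In that case $K\ge8$ and $r<1/2$. Moreover, every vector $v$ with at most $|\mathcal N(x,r)|$ nonzero components satisfies

$$\max\{\|v\|,\|Mv\|\}\le \tfrac K8\|v\|_\infty. \tag{2.4}$$

The following two steps use the model (2.1) and do not evaluate $H$.

**Face step from $(y,\rho)$.** Let $A$ be the set of coordinates that have a bound with $s_b(y)\le2K\rho$, and let $F$ be its complement. Obtain $y^\circ$ from $y$ by moving each coordinate in $A$ onto such a bound. Apply conjugate gradients, starting at $d=0$, to

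$$(V_F^{\rm T}V_F+r^2I)\,d=-M_F^{\rm T}R(y^\circ). \tag{2.5}$$

Here vectors indexed by $F$ are extended by zeros. Stop at the first iterate $\tilde z=y^\circ+d$ with

$$\|M_F^{\rm T}R(\tilde z)\|\le\frac{\psi(\tilde z)}{2K}. \tag{2.6}$$

If $F$ is empty, then $\tilde z=y^\circ$. The step *fails* if $\|\tilde z-y\|>K^5\rho/4$. Otherwise it returns $z=\tilde z$ if $\tilde z\in\Omega$, and $z=y$ if $\tilde z\notin\Omega$.

**Barrier step from $z\in\Omega$.** Put $\sigma=\psi(z)$. Let $E$ be the set of coordinates that have a bound with $s_b(z)\le K\sigma$. For $i\in E$ put
$$a_i=\max\{l_i,z_i-K\sigma\},\qquad a_i'=\min\{u_i,z_i+K\sigma\},$$
so that $a_i<a_i'$. Define
$$Q=\{w\mid a_i\le w_i\le a_i'\ \text{for } i\in E\},\qquad \Phi(w)=\psi(w)^2+K^{-16}\|w-z\|^2,$$
$$f_t(w)=t\Phi(w)-\sum_{i\in E}\big[\ln(w_i-a_i)+\ln(a_i'-w_i)\big].$$
Start with $w_i=(a_i+a_i')/2$ for $i\in E$, $w_i=z_i$ for $i\notin E$, and $t=K^{-4}\sigma^{-2}$. Let $\gamma=1/(5\sqrt{2|E|+1})$.

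Replace $w$ by $w+d$, where $d$ is the Newton direction for $f_t$. This direction solves the affine scaling Levenberg–Marquardt equation

$$\Big(V^{\rm T}V+(r^2+K^{-16})I+\frac1{2t}D(w)^2\Big)d=-\frac1{2t}\nabla f_t(w). \tag{2.7}$$

The matrix $D(w)^2$ is diagonal, with entries $(w_i-a_i)^{-2}+(a_i'-w_i)^{-2}$ for $i\in E$ and zero otherwise. If $t<2|E|K^{16}\sigma^{-2}$, multiply $t$ by $1+\gamma$ and take another Newton step. Otherwise stop. The barrier step returns $w$ if

$$\Phi(w)\le K^{-14}\sigma^2, \tag{2.8}$$

and *fails* if (2.8) is violated.

**Procedure LM$(x,K)$.** A failure in any step ends the procedure with failure.

1. Set $T=K^{19}r^2$ and $(y,\rho)=(x,r)$.
2. While $\rho>K^2T$, perform the following *pass*.
   * Compute $z$ by a face step from $(y,\rho)$.
   * If $\psi(z)\le T$, replace $(y,\rho)$ by $(z,KT)$.
   * Otherwise compute $w$ by a barrier step from $z$, and replace $(y,\rho)$ by $(w,K^{-6}\psi(z))$.
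3. Set $x_+=(1-r)y+rx$. Return $x_+$ if $\|H(x_+)\|\le\rho/2$, and fail otherwise.

**Algorithm**

**Initialization step**

Choose $x_0\in\operatorname{int}\Omega$ and $\beta,\omega\in(0,1)$. Set $K=8$ and $k=0$.

**Main step**

1. Let $r_k=\|H(x_k)\|$. Stop if $r_k=0$. Otherwise evaluate $V(x_k)$.
2. If (2.2) is violated at $x_k$, go to step 5.
3. If (2.3) is violated at $x_k$, replace $K$ by $K^2$ and go to step 2.
4. Call LM$(x_k,K)$. If it fails, replace $K$ by $K^2$ and go to step 2. Otherwise set $x_{k+1}=x_+$ and go to step 6.
5. Let $d_k=P_\Omega(x_k-\nabla h(x_k))-x_k$, and stop if $d_k=0$. Take the largest $\alpha_k\in\{\omega,\omega^2,\dots\}$ with
$$h(x_k+\alpha_kd_k)\le h(x_k)-\beta\alpha_k\|d_k\|^2.$$
Set $x_{k+1}=x_k+\alpha_kd_k$ and reset $K=8$.
6. Increase $k$ by one and go to step 1.

**Remark 1.** Some change to the method of [19] is necessary. Take $H(x)=x$ and $\Omega=[0,\infty)$, for which (4.4) holds. With the parameter $v_k=\eta\|\nabla h(x_k)\|$ of [19], equations (2.12)–(2.13) there give $d_k=-x_k/(1+\eta)$. The full step is accepted, so $x_{k+1}=\frac{\eta}{1+\eta}x_k$ and the convergence is only linear.

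**Remark 2.** We count each instance of (2.5) or (2.7) as one linear system. The run on (2.5) takes at most $n$ conjugate gradient steps, because the exact solution satisfies (2.6). It therefore costs $O(mn^2)$ operations.

**Remark 3.** Step 5 requires $h$ to be differentiable. It serves only for global convergence and is never reached in the setting of Theorem 4.4.

## 3. Convergence analysis

In Lemmas 3.1–3.4, $K$ is admissible at $x$. No error bound or smoothness is assumed.

**Lemma 3.1.** *Let $y\in\Omega$, $\psi(y)\le\rho$ and $\mathcal N(y,\rho)\subseteq\mathcal N(x,r)$. The point $\tilde z$ of the face step has the following properties.*

(a) $\psi(\tilde z)\le K^2\rho/2$.

(b) *If $v_A=\tilde z_A$ and $\|v-\tilde z\|\le K\psi(\tilde z)$, then $\psi(v)\ge\psi(\tilde z)/2$.*

(c) *If $K\ge16\|M\|$, then the face step does not fail.*

**Proof.** We have $|A|\le|\mathcal N(x,r)|$ and $\|y^\circ-y\|_\infty\le2K\rho$. By (2.4),

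$$\|y^\circ-y\|\le K^2\rho/4,\qquad \psi(y^\circ)\le\rho+K^2\rho/4\le K^2\rho/2. \tag{3.1}$$

Conjugate gradients do not increase $\psi$, which proves (a).

For $v$ as in (b), the test (2.6) gives
$$\psi(v)\psi(\tilde z)\ge R(v)^{\rm T}R(\tilde z)=\psi(\tilde z)^2+(v-\tilde z)_F^{\rm T}M_F^{\rm T}R(\tilde z)\ge\tfrac12\psi(\tilde z)^2.$$
This proves (b).

For (c), let $z_0=y^\circ,\dots,z_J=\tilde z$ be the conjugate gradient iterates. Put $R_j=R(z_j)$, $\psi_j=\psi(z_j)$ and $g_j=M_F^{\rm T}R_j$. We use two standard facts [10]: the $g_j$ are mutually orthogonal, and $z_j$ minimizes $\psi$ over $z_0+\operatorname{span}\{g_0,\dots,g_{j-1}\}$. In particular, $R_J$ is orthogonal to $R_J-R_j$. Hence, for $j<J$,
$$g_j^{\rm T}(z_J-z_0)=g_j^{\rm T}(z_J-z_j)=R_j^{\rm T}(R_J-R_j)=\psi_J^2-\psi_j^2.$$
Since $\|g_j\|>\psi_j/(2K)$ for $j<J$, expansion in the orthogonal vectors $g_j$ yields
$$\|z_J-z_0\|^2=\sum_{j<J}\frac{(\psi_j^2-\psi_J^2)^2}{\|g_j\|^2}\le4K^2\sum_{j<J}\psi_j^2.$$
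Comparing $z_{j+1}$ with $z_j-g_j/\|M\|^2$, we also obtain
$$\psi_j^2-\psi_{j+1}^2\ge\frac{\|g_j\|^2}{\|M\|^2}\ge\frac{\psi_j^2}{4K^2\|M\|^2}.$$
Thus $\sum_{j<J}\psi_j^2\le4K^2\|M\|^2\psi_0^2$, and
$$\|z_J-z_0\|\le4K^2\|M\|\psi_0\le K^5\rho/8.$$
Together with (3.1), this gives $\|\tilde z-y\|\le K^5\rho/4$. □

The next lemma is the usual short-step argument [15], written out for our starting point.

**Lemma 3.2.** *Suppose that $|E|\le|\mathcal N(x,r)|$ in a barrier step. Then the step is well defined and solves at most $127\sqrt{2|E|+1}\,\ln K$ linear systems. Its last point $w$ lies in $Q$ and satisfies*

$$\Phi(w)\le\Phi(v)+K^{-16}\sigma^2\qquad\text{for all }v\in Q. \tag{3.2}$$

**Proof.** If $E$ is empty, one Newton step minimizes $\Phi$ and the step ends. Otherwise let $c_\nu$, $1\le\nu\le2|E|$, be the affine slack functions of $Q$. At an interior point $w$ of $Q$, let $S$ be the matrix with rows $\nabla c_\nu^{\rm T}/c_\nu(w)$. Then
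$$\nabla f_t(w)=t\nabla\Phi(w)-S^{\rm T}e,\qquad\nabla^2f_t(w)=t\nabla^2\Phi+S^{\rm T}S.$$
For the Newton direction $d$, put $\xi=Sd$. We show by induction that $\|\xi\|\le1/2$.

The initial point has $\|w-z\|_\infty\le K\sigma/2$. By (2.4), $\|w-z\|\le K^2\sigma/16$ and $\psi(w)\le K^2\sigma/8$. Therefore $t\Phi(w)\le1/8$. At this point $S^{\rm T}e=0$, so $d$ minimizes $t\Phi(w+d)+\frac12\|Sd\|^2$. Since $\Phi\ge0$, it follows that $\frac12\|\xi\|^2\le1/8$.

Now suppose that $\|\xi\|\le1/2$ at some step, and let $w_+=w+d$. Then $c_\nu(w_+)=(1+\xi_\nu)c_\nu(w)>0$. Let $S_+$ be the matrix $S$ at $w_+$, and let $\xi^2$ denote the componentwise square. As $\Phi$ is quadratic, the Newton equation reads

$$t\nabla\Phi(w_+)=S^{\rm T}(e-\xi)=S_+^{\rm T}(e-\xi^2). \tag{3.3}$$

Consequently $\nabla f_{(1+\gamma)t}(w_+)=S_+^{\rm T}\zeta$ with $\zeta=\gamma e-(1+\gamma)\xi^2$. Multiplying the next Newton equation by its solution gives $\|\xi_+\|^2\le-\zeta^{\rm T}\xi_+$. Hence
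$$\|\xi_+\|\le\|\zeta\|\le\tfrac15+\tfrac65\cdot\tfrac14=\tfrac12,$$
which completes the induction.

For $v\in Q$ we have $S_+(w_+-v)\le e$. Convexity and (3.3) then give $t(\Phi(w_+)-\Phi(v))\le2|E|$. At termination this implies (3.2).

Finally, $t$ has to grow by the factor $2|E|K^{20}\le K^{21}$, and $\ln(1+\gamma)\ge1/(6\sqrt{2|E|+1})$. The number of systems is therefore at most $2+126\sqrt{2|E|+1}\ln K$. Since $\ln K>2$, the stated bound follows. □

The following lemma is the main tool for counting linear systems.

**Lemma 3.3.** *Every pair $(y,\rho)$ in Procedure LM satisfies*

$$y\in\Omega,\qquad\psi(y)\le\rho,\qquad\mathcal N(y,\rho)\subseteq\mathcal N(x,r), \tag{3.4}$$

*and every barrier step has $|E|\le|\mathcal N(x,r)|$. If a pass replaces $(y,\rho)$ by $(y',\rho')$, then*

$$\psi(y')\le\rho'/K,\qquad K^{13}r^2\le\rho'\le\rho/K,\qquad\|y'-y\|\le K^5\rho/2, \tag{3.5}$$

*and $\mathcal N(y',\rho')\subseteq\mathcal N(y,\rho)$. This inclusion is strict if the pass contains a barrier step.*

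**Proof.** The pair $(x,r)$ satisfies (3.4). Consider a pass that starts from a pair satisfying (3.4) and whose face step does not fail. By Lemma 3.1(a), its output satisfies

$$z\in\Omega,\qquad\sigma=\psi(z)\le K^2\rho/2,\qquad\|z-y\|\le K^5\rho/4. \tag{3.6}$$

If $\sigma\le T$, then (3.5) follows from $\rho'=KT$ and $\rho>K^2T$.

Suppose that $\sigma>T$. A bound outside $\mathcal N(y,\rho)$ has $s_b(z)\ge3K^5\rho/4>K\sigma$. Hence $|E|\le|\mathcal N(x,r)|$, and Lemma 3.2 applies. If the barrier step succeeds, (2.8) gives

$$\psi(w)\le K^{-7}\sigma,\qquad\|w-z\|\le K\sigma. \tag{3.7}$$

The coordinates of $w$ in $E$ are feasible because $w\in Q$. The others are feasible because their slacks at $z$ exceed $K\sigma$. Thus $w\in\Omega$. With $\rho'=K^{-6}\sigma$, (3.5) follows from (3.6), (3.7) and $\sigma>T$.

In both cases, a bound outside $\mathcal N(y,\rho)$ satisfies
$$s_b(y')\ge K^5\rho-K^5\rho/2\ge K^5\rho'.$$
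This proves the inclusion, and also (3.4) for the new pair.

To prove strictness after a barrier step, we find $b\in\mathcal N(y,\rho)$ with $s_b(w)\ge K^5\rho'=\sigma/K$.

*Case (I): $\tilde z\notin\Omega$.* A bound $b$ violated by $\tilde z$ belongs to a coordinate in $F$. Therefore
$$2K\rho<s_b(y)<\|\tilde z-y\|\le K^5\rho/4,$$
and so $b\in\mathcal N(y,\rho)$. In this case $z=y$ and $\sigma\le\rho$. By (3.7), $s_b(w)\ge2K\rho-K\sigma\ge\sigma/K$.

*Case (II): $\tilde z\in\Omega$.* Now $z=\tilde z$. Define $v$ by $v_A=z_A$ and $v_F=w_F$. Then $\|v-z\|\le K\sigma$, so Lemma 3.1(b) gives $\psi(v)\ge\sigma/2$. By (2.4) and (3.7),
$$\tfrac K8\|v-w\|_\infty\ge\psi(v)-\psi(w)\ge\sigma/4.$$
Thus $|w_i-z_i|\ge2\sigma/K$ for some $i\in A$. The coordinate $z_i$ lies on a bound $b$ with $s_b(y)\le2K\rho$, so $b\in\mathcal N(y,\rho)$. Since $w\in\Omega$, we have $s_b(w)=|w_i-z_i|\ge2\sigma/K$. □

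**Lemma 3.4.** *Procedure LM starts at least one pass and terminates. All its points $y$ and $z$ lie within distance $K^5r$ of $x$. If it succeeds with final pair $(y,\rho)$, and $r_+=\|H(x_+)\|$, then $x_+\in\operatorname{int}\Omega$ and*

$$\|x_+-x\|\le K^5r,\qquad r_+\le\tfrac12K^{21}r^2<\tfrac12r,\qquad\mathcal N(x_+,r_+)\subseteq\mathcal N(y,\rho). \tag{3.8}$$

**Proof.** By (2.2), $r>K^2T$. Each completed pass divides $\rho$ by at least $K$, so the loop is finite. By (3.5) and (3.6), the distances from $x$ are at most $\frac12K^5r\sum_{j\ge0}K^{-j}\le K^5r$.

The point $x_+$ is a proper convex combination of $y\in\Omega$ and $x\in\operatorname{int}\Omega$. So it is interior and satisfies the first estimate. The second follows from $r_+\le\rho/2\le K^2T/2$. Finally, if $s_b(y)\ge K^5\rho$, then
$$s_b(x_+)\ge(1-r)s_b(y)\ge K^5\rho/2\ge K^5r_+.\qquad\square$$

A point $x\in\Omega$ is *stationary* for $h$ on $\Omega$ if $P_\Omega(x-\nabla h(x))=x$. The next theorem, unlike [19, Theorem 3.4], has no nondegeneracy hypothesis. Its proof is the standard one for gradient projection.

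**Theorem 3.5.** *Let $h$ be continuously differentiable on an open set containing $\Omega$. Then the algorithm is well defined and its iterates lie in $\operatorname{int}\Omega$. Either it stops at a stationary point, or every accumulation point of $\{x_k\}$ is stationary.*

**Proof.** Within one iteration, $K$ can be squared only finitely often before (2.2) is violated. In step 5 we have $\nabla h(x_k)^{\rm T}d_k\le-\|d_k\|^2$, so the line search is finite. Its result is interior because $\alpha_k<1$. Together with Lemma 3.4, this shows that the iterates are well defined and interior, and that $r_k$ decreases. Both stopping tests imply stationarity.

If step 4 succeeds infinitely often, then $r_k\to0$ by (3.8), and all accumulation points are solutions. Otherwise all late iterates come from step 5, so $\alpha_k\|d_k\|^2\to0$. Suppose that a subsequence converges to a nonstationary point $\hat x$. Along it, $d_k\to\hat d\ne0$ and $\alpha_k\to0$. The mean value theorem, applied to the rejected steps $\alpha_k/\omega$, gives $\nabla h(\hat x)^{\rm T}\hat d\ge-\beta\|\hat d\|^2$. This contradicts $\nabla h(\hat x)^{\rm T}\hat d\le-\|\hat d\|^2$. □

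## 4. The local convergence

We use the following hypothesis at a point $x^*\in X^*$.

**Assumption (B).** There are $\delta>0$ and $\kappa\ge1$ such that $H$ is $\kappa$-Lipschitz on $\mathcal U=\mathscr B_\delta(x^*)\cap\Omega$, and the following holds for all $x\in\mathcal U\cap\operatorname{int}\Omega$ and $y\in\mathcal U$. First,

$$\|V(x)\|\le\kappa, \tag{4.1}$$

$$\|H(y)\|\le\kappa\big(\|H_x(y)\|+\|y-x\|^2\big). \tag{4.2}$$

Second, there is $p\in\Omega$ with

$$\|p-y\|\le\kappa\big(\|H_x(y)\|+\|y-x\|^2\big),\qquad\|H_x(p)\|\le\kappa\|p-x\|^2. \tag{4.3}$$

Under (B) we write
$$q=|\{b\mid s_b(x^*)<\delta\}|,\qquad K_*=32(q+1)\kappa.$$
Always $q\le2n$. Assumption (B) persists when $\delta$ is decreased, and for small $\delta$ the number $q$ counts exactly the bounds active at $x^*$.

Part (a) of the next proposition shows that Assumption (A3) of [19] implies (B). Part (b) is a piecewise setting of the kind studied in [5,8].

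**Proposition 4.1.** *Assumption (B) holds in each of the following cases.*

(a) *$V(x)\in\partial H(x)$, and there are $\delta_0,\tau_1,\tau_2,L>0$ such that, for all $x,y\in\mathscr B_{\delta_0}(x^*)\cap\Omega$ and $V\in\partial H(x)$,*

$$\begin{aligned}\tau_1\operatorname{dist}(y,X^*)&\le\|H(y)\|,\\ \|H(y)-H(x)-V(y-x)\|&\le\tau_2\|y-x\|^2,\\ \|H(y)-H(x)\|&\le L\|y-x\|.\end{aligned} \tag{4.4}$$

*One may take $\delta=\delta_0/2$ and $\kappa=\max\{1,L,\tau_2\}\max\{1,1/\tau_1\}$.*

(b) *On a ball $\mathscr B_{\delta_0}(x^*)$, $H$ is a continuous selection of finitely many maps $G_j$ with Lipschitz derivatives, and $V(x)=G_j'(x)$ for some $j$ with $G_j(x)=H(x)$. For each $j$ with $G_j(x^*)=0$, the set $Z_j$ of zeros of $G_j$ in $\mathscr B_{\delta_0}(x^*)\cap\Omega$ is contained in $X^*$, and $\operatorname{dist}(y,Z_j)=O(\|G_j(y)\|)$ for $y\in\Omega$ near $x^*$.*

**Proof.** (a) The map $H$ is $L$-Lipschitz near each $x\in\mathcal U\cap\operatorname{int}\Omega$, which gives (4.1). The second line of (4.4) gives $\|H(y)\|\le\|H_x(y)\|+\tau_2\|y-x\|^2$, and hence (4.2). Let $p$ be a solution nearest to $y$. Then $\|p-x^*\|\le2\|y-x^*\|\le\delta_0$. Moreover,
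$$\|p-y\|\le\|H(y)\|/\tau_1,\qquad\|H_x(p)\|=\|H_x(p)-H(p)\|\le\tau_2\|p-x\|^2.$$
This proves (4.3).

(b) For $x$ near $x^*$, continuity shows that the selected piece satisfies $G_j(x^*)=0$. Then $H_x$ is the linearization of $G_j$ at $x$. The argument of (a), applied to $G_j$ and $Z_j$, gives (4.1) and (4.3) with $p\in Z_j$. Since $H(p)=0$ and $H$ is locally Lipschitz, $\|H(y)\|=O(\|y-p\|)$, which gives (4.2). There are finitely many pieces, so the constants can be chosen uniformly. □

For example, a linear complementarity problem can be written as
$$H(v,w)=\big(Cv+c-w,\ \min\{v,w\}\big)=0,\qquad v,w\ge0.$$
Every nonnegative zero of an affine piece is a solution. The error bounds for the pieces follow from Hoffman's theorem [11], which bounds the distance to a nonempty polyhedron by a multiple of the constraint violation. Thus (B) holds at every solution, for every matrix $C$. All these solutions lie on the boundary of $\Omega$. Where strict complementarity fails, the second line of (4.4) fails too, because it forces differentiability at nearby interior points.

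We next show that the tests in the procedure are passed once $K$ is large enough.

**Lemma 4.2.** *Assume (B). Let $K\ge32\kappa$ be admissible at $x$, and let $\|x-x^*\|+K^5r\le\delta$. Then LM$(x,K)$ succeeds.*

**Proof.** We have $\|M\|\le\kappa+1\le K/16$, so no face step fails, by Lemma 3.1(c).

Consider a barrier step from $z$. By Lemma 3.4, $\|z-x\|\le K^5r$, so $z\in\mathcal U$. Also $\sigma>K^{19}r^2\ge\|z-x\|^2$. Let $p$ be given by (4.3) for $y=z$. Then
$$\|p-z\|\le2\kappa\sigma\le K\sigma,$$
and so $p\in Q$. Since $\sigma\le K^2r/2$ by (3.6), we have $\|p-x\|\le2K^5r$. Therefore
$$\psi(p)\le\kappa\|p-x\|^2+r\|p-x\|\le(4\kappa K^{10}+2K^5)r^2\le K^{11}r^2\le K^{-8}\sigma.$$
Now (3.2) gives
$$\Phi(w)\le\Phi(p)+K^{-16}\sigma^2\le(2+4\kappa^2)K^{-16}\sigma^2\le K^{-14}\sigma^2.$$
Hence no barrier step fails.

By (3.5), the final pair satisfies $\psi(y)\le\rho/K$ and $\rho\ge K^{13}r^2$. Convexity of $\psi$ gives $\psi(x_+)\le\rho/K+r^2$. As $\|x_+-x\|\le K^5r$, condition (4.2) yields
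$$\|H(x_+)\|\le\kappa\big(\rho/K+r^2+K^{10}r^2\big)\le2\kappa\rho/K\le\rho/2.\qquad\square$$

If the algorithm stops at a solution, we regard the sequence of iterates as constant from then on.

**Lemma 4.3.** *Assume (B), and let $\Lambda\ge K_*^2$. Suppose that, at the start of iteration $k=k_0$,*

$$K\le\Lambda,\qquad\Lambda^{21}r_k<1,\qquad\|x_k-x^*\|+2\Lambda^5r_k\le\delta. \tag{4.5}$$

*Then the following statements hold from iteration $k_0$ on.*

(a) *Step 5 is not reached, and (4.5) persists. The iterates converge to some $\bar x\in X^*\cap\mathcal U$, with*

$$r_{k+1}\le\tfrac12\Lambda^{21}r_k^2,\qquad\|x_k-\bar x\|\le2\Lambda^5r_k. \tag{4.6}$$

(b) *At most $\log_2\log_2\Lambda$ calls of LM fail. At most $(q+1)\log_2\log_2\Lambda$ iterations solve more than one linear system.*

(c) *For every $j$, the first $j$ of these iterations solve at most $j+400(q+1)^{3/2}\ln\Lambda$ linear systems in total.*

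**Proof.** (a) Suppose that (4.5) holds at iteration $k$ and that $r_k>0$. A bound with $s_b(x^*)\ge\delta$ satisfies
$$s_b(x_k)\ge\delta-\|x_k-x^*\|\ge2\Lambda^5r_k.$$
Hence every $K\le\Lambda$ satisfies (2.2) and

$$|\mathcal N(x_k,r_k)|\le q. \tag{4.7}$$

If also $K\ge K_*$, then (2.3) holds by (4.1), and the call succeeds by Lemma 4.2. Thus only values $K<K_*$ are squared, $K$ stays at most $\Lambda$, and the iteration ends with a successful call. By (3.8),
$$\|x_{k+1}-x_k\|\le\Lambda^5r_k,\qquad r_{k+1}\le\tfrac12\Lambda^{21}r_k^2\le\tfrac12r_k.$$
These inequalities give (4.5) for $k+1$. Summing the steps gives convergence and the second estimate in (4.6). The limit lies in $\mathcal U$ and is a solution, by continuity.

(b) Call the set of all calls made with one value of $K$ a *stage*. The value of $K$ changes only by squaring and lies in $[8,\Lambda]$. So there are at most $1+\log_2\log_8\Lambda\le\log_2\log_2\Lambda$ stages, and

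$$\sum_{\text{stages}}\ln K\le2\ln\Lambda. \tag{4.8}$$

In a stage, every call except possibly the last succeeds. By Lemma 3.3, the sets $\mathcal N(y,\rho)$ are nested within a call. By (3.8), they remain nested from each call of the stage to the next. The first of them has at most $q$ elements by (4.7), and each successful barrier step removes at least one element.

A stage therefore contains at most $q$ successful barrier steps and at most one failed call. An iteration that contains neither solves only one linear system. This proves (b).

(c) A pass without a barrier step is the last pass of its call. So the number of face steps is at most the number of calls plus the number of barrier steps. There are at most $j$ successful calls. Each stage has at most one failed call and at most $q+1$ barrier steps, each with $|E|\le q$. By Lemma 3.2, the number of systems is at most
$$j+\sum_{\text{stages}}\Big[1+(q+1)\big(1+127\sqrt{2q+1}\,\ln K\big)\Big]\le j+200(q+1)^{3/2}\sum_{\text{stages}}\ln K.$$
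Now apply (4.8). □

We can now state the main result.

**Theorem 4.4.** *Assume (B), and put*
$$\Lambda=\big(32(q+1)\kappa\big)^2,\qquad\varrho=\min\{\delta\Lambda^{-6},\Lambda^{-22}\}.$$
*For every $x_0\in\mathscr B_\varrho(x^*)\cap\operatorname{int}\Omega$, the algorithm never reaches step 5. Its iterates are strictly feasible and converge to a solution $\bar x$ of (1.1). Moreover:*

(a) *For every $k\ge0$,*
$$\|x_{k+1}-\bar x\|\le\Lambda^{27}\operatorname{dist}(x_k,X^*)^2.$$
*In particular, both $\|x_k-\bar x\|$ and $\operatorname{dist}(x_k,X^*)$ converge to zero Q-quadratically.*

(b) *The first $k$ iterations use at most $k$ evaluations of $V$, at most $k+1+\log_2\log_2\Lambda$ evaluations of $H$, and at most*
$$k+400(q+1)^{3/2}\ln\Lambda$$
*linear systems. All evaluations are made in $\operatorname{int}\Omega$. In the whole run, at most $(q+1)\log_2\log_2\Lambda$ iterations solve more than one system.*

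(c) *For $0<\varepsilon<1/2$, an iterate with $\|H(x_k)\|\le\varepsilon$ and $\|x_k-\bar x\|\le\varepsilon$ is reached after at most*
$$\lceil\log_2\log_2(1/\varepsilon)\rceil+400(q+1)^{3/2}\ln\Lambda$$
*linear systems.*

**Proof.** We have $r_0\le\kappa\varrho$. Hence
$$\Lambda^{21}r_0\le\kappa/\Lambda\le\tfrac12,\qquad\|x_0-x^*\|+2\Lambda^5r_0\le3\kappa\Lambda^5\varrho\le\delta/2.$$
So Lemma 4.3 applies with $k_0=0$. The steps have total length at most $2\Lambda^5r_0$, so all iterates lie in $\mathscr B_{\delta/2}(x^*)$. A solution nearest to $x_k$ therefore lies in $\mathcal U$, and $r_k\le\kappa\operatorname{dist}(x_k,X^*)$. By (4.6),
$$\|x_{k+1}-\bar x\|\le2\Lambda^5r_{k+1}\le\Lambda^{26}r_k^2\le\Lambda^{26}\kappa^2\operatorname{dist}(x_k,X^*)^2.$$
As $\kappa^2\le\Lambda$, this proves (a).

Each call of LM evaluates $H$ at most once, at the interior point $x_+$. Thus (b) follows from Lemma 4.3(b) and (c).

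Finally, the numbers $\theta_k=\Lambda^{21}r_k$ satisfy $\theta_0\le1/2$ and $\theta_{k+1}\le\theta_k^2$. So $\theta_k\le2^{-2^k}$. Both $r_k$ and $\|x_k-\bar x\|$ are at most $\theta_k$, and (c) follows from (b). □

By Proposition 4.1(a), the hypotheses of [19, Theorems 4.6–4.8] fall under the case $q=0$, after decreasing $\delta$. In that case Theorem 4.4 gives order 2 in place of 1.5. It gives the same order at boundary solutions, at an additional cost that does not grow with the number of iterations.

The local behavior also takes over from a remote starting point.

**Theorem 4.5.** *Let $h$ be continuously differentiable on an open set containing $\Omega$, and let $x_0\in\operatorname{int}\Omega$ be arbitrary. Suppose that the algorithm generates an infinite sequence with an accumulation point $x^*\in X^*$ at which (B) holds. Then $x_k\to x^*$ Q-quadratically, and all but finitely many iterations solve only one linear system.*

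**Proof.** The residuals decrease, so $r_k\to0$. Let $K_k$ be the value of $K$ at the start of iteration $k$. Either $K_k=8$, or the preceding iteration ended with a successful call, in which case $K_k^{21}r_k<1$.

Put $\Lambda_k=\max\{K_k,K_*^2\}$. For large $k$ we have $\Lambda_k^{21}r_k<1$, and hence $\Lambda_k^5r_k\le r_k^{16/21}\to0$. So (4.5) holds at some index $k_0$ with $\Lambda=\Lambda_{k_0}$. By Lemma 4.3 the sequence converges, necessarily to $x^*$. From (4.6),
$$\|x_{k+1}-x^*\|\le\Lambda^{26}\kappa^2\|x_k-x^*\|^2\qquad(k\ge k_0).$$
The last assertion follows from Lemma 4.3(b). □

A standard adversary argument shows that order two per evaluation cannot be exceeded under these hypotheses, even by a method with memory.

**Proposition 4.6.** *There is an absolute constant $c\in(0,1/4]$ with the following property. Consider a deterministic method that accesses $H:\mathbb R\to\mathbb R$ only by evaluating $(H,H')$. For all $\varrho\in(0,1]$ and $k\ge1$, there is a $C^2$ function with $|H'-1|\le1/2$ and $|H''|\le1$ whose zero lies in $(-\varrho,\varrho)$ and has distance at least $(c\varrho)^{2^k}$ from each of the first $k$ evaluation points.*

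**Proof.** Fix a $C^2$ function $\varphi$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Choose $c\in(0,1/4]$ with $c|\varphi'|\le1/2$ and $c|\varphi''|\le1$. Put $\lambda_0=\varrho$ and $\lambda_{j+1}=c\lambda_j^2$.

We construct functions $H_j$ that satisfy the derivative bounds and equal $x-\mu_j$ on $J_j=(\mu_j-\lambda_j,\mu_j+\lambda_j)$. The interval $J_j$ will contain none of the first $j$ points evaluated for $H_j$. Start with $H_0(x)=x$ and $\mu_0=0$.

Given $H_j$, the intervals $(\mu_j,\mu_j+2\lambda_{j+1})$ and $(\mu_j-2\lambda_{j+1},\mu_j)$ are disjoint and lie in the middle half of $J_j$. Let $J_{j+1}$ be one that misses evaluation point number $j+1$, and let $\mu_{j+1}$ be its center. Define
$$H_{j+1}(x)=H_j(x)-(\mu_{j+1}-\mu_j)\,\varphi\big((x-\mu_j)/\lambda_j\big).$$
This changes the function only on $J_j$, where $H_j$ is affine with slope one. So the derivative bounds hold, and the first $j$ answers are unchanged. The first $j+1$ evaluation points are therefore also unchanged, and they miss $J_{j+1}$. The function $H_k$ proves the claim, because $\lambda_k\ge(c\varrho)^{2^k}$. □

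These functions satisfy (4.4) with $\Omega=\mathbb R$ and absolute constants. For fixed $\varrho$, any deterministic method therefore needs $\log_2\log_2(1/\varepsilon)-O(1)$ evaluations in the worst case. Theorem 4.4 matches this count up to an additive constant.

These are worst-case results in exact arithmetic. The rate constant and the radius depend polynomially on $q+1$ and $\kappa$, but the exponents are large and have not been optimized. A practical implementation would need less conservative thresholds, and we make no claim about numerical performance. We also do not know whether the factor $(q+1)^{3/2}$ in the overhead can be reduced.
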